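# EXPLORATION FORCES LINEAR LATENT DYNAMICS UNDER PREDICTIVE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theorems for world models often assume that the latent dynamics are linear and Gaussian. We prove that linearity can instead be a consequence of prediction. Consider any state space whose actions are invertible measure-preserving maps followed by weak reversible noise with discrete spectrum. Suppose the behavior is weakly mixing and no action is ever ruled out by the actions before and after it. Long-horizon prediction then selects features on which every action is an orthogonal matrix, even when the predictor is unrestricted. These features diagonalize one explicit operator, which depends on behavior only through action frequencies. We also determine the limiting predictor for every stationary behavior. Temporal structure can change this limit, but only at behaviors where predictability is discontinuous in the finite-window statistics. Randomness given the past is not sufficient: in one fixed world, behaviors with a positive exploration floor select any prescribed representation to any accuracy. Finally, under independent actions and at any noise level, the spectral margin times the linear prediction error of the optimal representation is summable over horizons.

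## 1 INTRODUCTION

The coordinates that a world model learns depend on the behavior that produced its data. Anonymous (2027) makes this precise for linear Gaussian worlds. There, two laws over action words can share their low-order statistics while one favors the state and the other favors a quadratic feature. The proof compares Hermite degrees, and it extends to sufficiently small nonlinear perturbations at a fixed word length.

A general world has no Hermite degrees and no distinguished linear coordinates. This leaves the main question open: *in a nonlinear, non-Gaussian world, which representation does a given behavior select?*

There is little reason to expect a structured answer. An unrestricted predictor can absorb any known deterministic transformation, so nonlinear latent dynamics carry no direct penalty. Over a single step, the objective merely prefers features that the noise disturbs least.

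Long words change this. Noise injected early in a word is transported by all later actions, so a predictable feature must resist noise in every frame that the word visits. We show that, under exploration, the only such features come from finite-dimensional spaces that all actions preserve. On these spaces the actions are linear.

### 1.1 CONTRIBUTIONS AND ROADMAP

Let $\mathcal E_a(f)$ be the rate at which the noise of action $a$ degrades a feature $f$, and let $p_a$ be the frequency of that action. If $f$ lies in a finite-dimensional invariant space, the actions generate a compact group $G$ on that space. The selection criterion is

$$\bar{\mathcal E}_p(f)=\sum_a p_a\int_G \mathcal E_a(gf)\,dg. \tag{1}$$

**A selection theorem for nonlinear worlds (Section 3.3).** Exploratory behavior selects the lowest eigenfunctions of (1). This holds for replicated-future, single-future and linear prediction. The required word length does not grow as the noise tends to zero.

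**The effect of arbitrary temporal structure (Sections 3.4–3.5).** We identify the limit for every stationary behavior and show that (1) gives the only robust outcome. The remaining outcomes can include every representation.

**A bound at every noise level (Section 3.6).** For arbitrary transition kernels with a common stationary law, a margin that persists over many horizons forces nearly linear latent dynamics.

## 2 RELATED WORK

**Identifiability of predictive representations.** Klindt et al. (2026) prove linear recovery in isotropic Gaussian worlds, and Zhang et al. (2026) treat linear Gaussian control. Nicollier et al. (2026) allow manifolds whose ambient coordinates are the slowest modes of the noise. Liu et al. (2026) use action-induced variation to obtain componentwise identifiability. We take the word-averaged operator, the three scores and the spectral stability argument from Anonymous (2027). We assume no compatibility between the noise and a preferred coordinate system.

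**Equivariant representations.** Higgins et al. (2018) propose group representations as a goal for representation learning. Miyato et al. (2022) and Keurti et al. (2023) pursue it by building linear latent actions into the model. Here they arise without that constraint.

**Stirring and averaging.** The closest mathematics concerns enhanced dissipation. Constantin et al. (2008) show that finite-energy eigenfunctions are the only obstruction to enhancement by a steady flow. Kiselev et al. (2008) treat periodic flows, and Franke et al. (2010) compute the limiting spectral gap for steady drift. For white-in-time transport, Gess & Yaroslavtsev (2021) give sufficient conditions, and Coti Zelati et al. (2025) identify finite-dimensional invariant subspaces as the obstruction. Finite-dimensional group averaging appears in Arnold et al. (1983) and Viola & Knill (2005). The role of invariant subspaces is due to this literature. Our additions are the full operator limit for arbitrary stationary action sequences, an error small enough to identify optimizers at arbitrarily weak noise, and the characterization of robust behaviors. Appendix D adapts a past-versus-future argument from random ergodic theory (Kakutani, 1951; Ledrappier, 1986).

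## 3 HOW EXPLORATION SELECTS A REPRESENTATION

### 3.1 A CONTROLLED WORLD WITHOUT LINEAR OR GAUSSIAN STRUCTURE

Let $(\mathcal X,\pi)$ be a standard probability space, and let $\mathcal H=L_0^2(\pi)$ be its centered real features. Each action $a$ in a finite set $\mathcal A$ has two ingredients:

- an invertible measurable map $\Phi_a$ preserving $\pi$, with $U_af=f\circ\Phi_a$;
- a $\pi$-reversible Markov noise semigroup $e^{-tN_a}$, where $N_a\succeq0$ has compact resolvent.

Write $\mathcal E_a(f)=\|N_a^{1/2}f\|^2\in[0,\infty]$. Admissible noise includes reversible elliptic diffusions on compact manifolds, Ornstein–Uhlenbeck processes and finite reversible chains. No smoothness is required of $\Phi_a$.

One step applies $\Phi_a$ and then runs the noise for time $\kappa>0$. The conditional-mean operators of an action and of a word are

$$P_a=U_ae^{-\kappa N_a},\qquad P_w=P_{w_1}\cdots P_{w_L}.$$

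Put $U_w=U_{w_1}\cdots U_{w_L}$, and let $\tau=\kappa L$ be the total noise exposure.

A *behavior* is a stationary law $\mu$ on action sequences $\omega\in\mathcal A^{\mathbb Z}$, drawn independently of the initial state and the noise. Its frequencies are $p_a=\mu(\omega_0=a)$. A window $W$ of length $L$ takes $X\sim\pi$ to a future $Y\sim\pi$.

An *encoder* of width $m$ is a centered, whitened, measurable map $h:\mathcal X\to\mathbb R^m$. Observing the state through an invertible renderer does not change this class. The scores are

$$F(h)=\mathbb E\|\mathbb E[h(Y)\mid X,W]\|^2,\qquad B(h)=\mathbb E\|\mathbb E[h(Y)\mid h(X),W]\|^2,$$

$$S^{\rm lin}(h)=\mathbb E\|\mathbb E[h(Y)h(X)^\top\mid W]\|_F^2.$$

They satisfy $S^{\rm lin}\le B\le F$, because they are squared norms of projections onto nested spaces. Maximizing $B$ is ordinary single-future training with an unrestricted predictor, which needs no resets. We compare encoders by

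$$d(h,z)^2=\min_{Q\in O(m)}\mathbb E\|h(X)-Qz(X)\|^2.$$

### 3.2 EQUIVARIANT FEATURES CARRY A CANONICAL SPECTRUM

Call a finite-dimensional subspace $\mathcal S\subset\mathcal H$ *equivariant* if, for every $a$, we have $U_a\mathcal S=\mathcal S$ and $\mathcal E_a$ is finite on $\mathcal S$. Let $G_{\mathcal S}\subset O(\mathcal S)$ be the closed group generated by the actions. Formula (1) uses its Haar probability measure. Let $\mathcal H_{\rm eq}$ be the closed span of all equivariant spaces.

**Proposition 1 (Canonical spectrum).** *Suppose every $p_a>0$. Formula (1) defines a closable form on the union of the equivariant spaces. Its operator $\bar N_p$ has an orthonormal eigenbasis $z_1,z_2,\dots$ of $\mathcal H_{\rm eq}$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Only finitely many lie below any level, and every eigenspace is equivariant.*

Set $\bar N_p=+\infty$ on $\mathcal H_{\rm eq}^\perp$, and set $\lambda_i=\infty$ for $i>\dim\mathcal H_{\rm eq}$. Whenever $\lambda_m<\lambda_{m+1}$, the encoder $z=(z_1,\dots,z_m)$ linearizes the actions exactly:

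$$z(\Phi_ax)=R_a\,z(x)\quad\text{almost surely},\qquad R_a\in O(m). \tag{2}$$

### 3.3 EXPLORATORY BEHAVIOR SELECTS THE EQUIVARIANT FEATURES

Call a behavior *exploratory* if it is weakly mixing and

$$\mu\big(\omega_0=a\mid(\omega_j)_{j\ne0}\big)>0\quad\text{almost surely, for every }a. \tag{3}$$

If some $\Phi_a$ is the identity, ergodicity may replace weak mixing. Condition (3) is the finite-energy condition of percolation theory (Newman & Schulman, 1981).

Independent actions with positive probabilities are exploratory, as are finite-order Markov behaviors with positive transitions. So is any weakly mixing stationary plan whose actions are independently replaced by uniform ones with an arbitrarily small positive probability.

**Theorem 2 (Exploration selects linear latent dynamics).** *Let $\mu$ be exploratory with frequencies $p$, and suppose $\lambda_m<\lambda_{m+1}$. Fix a finite $\Lambda\in(\lambda_m,\lambda_{m+1}]$ and any $T,\varepsilon>0$. There is $L_0$ such that the following holds for all $L\ge L_0$ and all $0<\kappa\le T/L$.*

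*For each $J\in\{F,B,S^{\rm lin}\}$, every encoder $h$ of width $m$ satisfies*

$$d(h,z)^2\le\varepsilon+\frac{2\,(J(z)-J(h))}{\Delta},\qquad \Delta=e^{-2\tau\lambda_m}-e^{-2\tau\Lambda}.$$

*In particular, every maximizer of any of the three scores has $d(h,z)^2\le\varepsilon$.*

*Moreover, there are $k$ and $\theta>0$ such that the same conclusion holds for every stationary behavior whose length-$k$ word law is within $\theta$ of that of $\mu$ in total variation.*

Unrestricted and linear predictors therefore choose the same limiting coordinates, and so do all exploratory behaviors with the same frequencies. Since the $z_i$ form a basis of $\mathcal H_{\rm eq}$, every equivariant feature is linearly decodable to any accuracy at a suitable width and horizon.

### 3.4 EVERY OTHER EFFECT OF TEMPORAL STRUCTURE IS FRAGILE

We now allow every stationary behavior. Say that behaviors converge when their word laws of each fixed length converge.

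**Theorem 3 (The limit for every stationary behavior).** *Fix $\tau>0$ and put $\kappa=\tau/L$. For each behavior $\mu$ there is a random operator $\bar N_\omega$, with spectrum in $[0,\infty]$, such that*

$$\mathbb E\big\|P_W-U_We^{-\tau\bar N_\omega}\big\|_{\rm op}\longrightarrow0\qquad(L\to\infty).$$

*It is the time average of the transported noise, constructed in Lemma 8. Consequently,*

$$\mathbb E\,P_W^*P_W\longrightarrow K_\mu:=\mathbb E\,e^{-2\tau\bar N_\omega}\quad\text{in operator norm}.$$

*If all frequencies are positive, then:*

1. *For exploratory $\mu$, $\bar N_\omega=\bar N_p$ almost surely.*
2. *Whenever $\lambda_m<\lambda_{m+1}$, we have $\sum_{i\le m}\langle z_i,K_\mu z_i\rangle\ge\sum_{i\le m}e^{-2\tau\lambda_i}$.*
3. *The map $\mu'\mapsto K_{\mu'}$ is norm continuous at $\mu$ if and only if $K_\mu=e^{-2\tau\bar N_p}$.*

By part 1, exploration destroys all limiting predictability outside $\mathcal H_{\rm eq}$. By parts 1 and 2, $z$ is, up to rotation, the unique maximizer of the worst-case limiting score over behaviors with frequencies $p$.

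Part 3 determines when finite-window statistics, known to small error, certify the limit. They do so exactly when the limit is the one already predicted by action frequencies.

### 3.5 RANDOMNESS GIVEN THE PAST IS NOT ENOUGH

Condition (3) conditions on later actions as well as earlier ones. This distinction is essential, because a controller that remembers its exploratory actions can undo them.

**Theorem 4 (Behavior can select any representation).** *There is one world as in Section 3.1, with $\mathcal H_{\rm eq}=\{0\}$, that has the following property. For every encoder $y$ of any width and every $\tau,\varepsilon>0$, there are a mixing behavior and a constant $c>0$ such that:*

1. *Every action has conditional probability at least $c$ given all earlier actions.*
2. *For all sufficiently large $L$, with $\kappa=\tau/L$, every maximizer $h$ of $F$ at that width satisfies $d(h,y)\le\varepsilon$.*

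In this world, an exploration floor alone places no restriction on what is learned. Yet any positive rate of uncorrected random action replacement makes the limiting predictability zero.

### 3.6 A PERSISTENT MARGIN FORCES LINEARITY AT ANY NOISE LEVEL

In this subsection, the $P_a$ are arbitrary Markov operators preserving $\pi$. They may be irreversible and strongly noisy. Actions are independent with law $p$.

Let $s_L$ be the supremum of $F$ at width $m$ and horizon $L$. Let $\Delta_L$ be the gap between the $m$th and $(m+1)$st largest min–max values of $\mathbb E P_W^*P_W$. If $\Delta_L>0$, the optimum $h_L$ exists and is unique up to rotation. With $X'$ the state after one step, define

$$\operatorname{err}(h)=\sum_ap_a\min_{R\in O(m)}\mathbb E\big[\|h(X')-Rh(X)\|^2\mid a\big].$$

**Theorem 5 (Margin times linear error is summable).** *Whenever $\Delta_L>0$,*

$$\Delta_L\operatorname{err}(h_L)\le8(s_L-s_{L+1}).$$

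*Consequently, $\sum_{L:\Delta_L>0}\Delta_L\operatorname{err}(h_L)\le8m$.*

If $n$ horizons have margin at least $\Delta$, one of their optima has error at most $8m/(n\Delta)$. The summed bound is sharp up to its constant: in the isotropic Ornstein–Uhlenbeck world on $\mathbb R^m$, the sum tends to $m/2$ as $\kappa\to0$.

## 4 FROM THE CANONICAL SPECTRUM TO STATE RECOVERY

### 4.1 EXPLORATION REMOVES THE QUADRATIC SHORTCUT

Take the linear Gaussian world of Anonymous (2027) with action matrices $e^{-\kappa\Sigma_a}R_a$, where $\Sigma_a\succ0$ and $R_a\in O(d)$. Its noise forms are $\mathcal E_a(f)=\int\nabla f^\top\Sigma_a\nabla f\,d\gamma_d$.

Suppose the $R_a$ have no common invariant subspace other than $0$ and $\mathbb R^d$. The group average of $\sum_ap_a\Sigma_a$ is symmetric and commutes with them, so it equals $bI$ for some $b>0$. Each Hermite space is equivariant, and degree $j$ has eigenvalue $jb$. Theorem 2 at width $d$ therefore recovers the state, however anisotropic the noise is.

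### 4.2 POSE IS RECOVERED AND SLOWER DISTRACTORS ARE DISCARDED

Let $\mathcal X=S^{d-1}\times\mathbb T^2$ with the uniform measure, where $d\ge3$. Let $\Phi_a=(R_a,\Psi_a)$. Assume the $R_a$ generate a dense subgroup of $SO(d)$ and some $\Psi_a$ is weakly mixing. Let $\mathcal E_a(f)=\int\nabla f^\top\Sigma_a\nabla f\,d\pi$ for arbitrary bounded, uniformly elliptic symmetric fields $\Sigma_a$.

Expand an eigenfunction of that $\Phi_a$ in an eigenbasis for the rotation $R_a$. Its coefficients are eigenfunctions of $\Psi_a$, so they are constant. Equivariant features thus depend only on the pose $x\in S^{d-1}$. Averaging over $SO(d)$ makes (1) a multiple of the round Dirichlet form. Hence $z=\sqrt d\,x$ at width $d$, even if the torus receives far less noise than the pose.

Such latent geometry is general. If the actions are jointly ergodic, every group-invariant continuous function of $z$ is constant. By (2), $z(X)$ is then uniform on a single orbit of a compact matrix group.

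### 4.3 AN ARBITRARILY SMALL TWIST ERASES THE STATE

Anonymous (2027) proves that its phases persist under small radial twists at a fixed word length. This persistence is not uniform over long words with weak noise.

On $(\mathbb R^2,\gamma_2)$, use isotropic Ornstein–Uhlenbeck noise and two actions that rotate $x$ by the angles $\pm t\sin\|x\|^2$. At $t=0$, width two selects the state. For $t\ne0$, a twist multiplies angular mode $j$ by $e^{ijt\sin r^2}$. For $j\ne0$, this multiplier has null level sets and hence no eigenfunctions.

So $\mathcal H_{\rm eq}$ consists of the centered radial functions, with eigenvalues $2,4,6,\dots$. For every $t\neq0$, Theorem 2 selects two polynomials in $\|x\|^2$, both uncorrelated with the state.

## 5 DISCUSSION AND CONCLUSION

Under exploration, long-horizon prediction extracts the part of a world on which actions are linear and ranks it by averaged noise. Temporal structure can override this selection, but only in a way that small changes of behavior destroy.

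These are population results for state-independent behavior and a common stationary law. They do not analyze gradient training. Theorems 2–4 require bounded total noise exposure, so they do not replace the exact finite-horizon criterion of Anonymous (2027). Theorem 2 concerns widths at a spectral gap and gives no explicit rate for $L_0$. If $\mathcal H_{\rm eq}=\{0\}$, it selects nothing, and Theorem 3 shows that nothing remains predictable under exploration.

## REFERENCES

Anonymous. Temporal action structure controls representation identifiability under predictive objectives. Submission to ICLR, 2027.

L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.

P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168, 2008.

M. Coti Zelati, M. Hairer, and D. Villringer. A stochastic RAGE theorem and enhanced dissipation for transport noise. arXiv:2507.11422, 2025.

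B. Franke, C.-R. Hwang, H.-M. Pai, and S.-J. Sheu. The behavior of the spectral gap under growing drift. *Trans. Amer. Math. Soc.*, 362, 2010.

B. Gess and I. Yaroslavtsev. Stabilization by transport noise and enhanced dissipation in the Kraichnan model. arXiv:2104.03949, 2021.

I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

S. Kakutani. Random ergodic theorems and Markoff processes with a stable distribution. *Second Berkeley Symposium*, 1951.

H. Keurti et al. Homomorphism autoencoder: Learning group structured representations from observed transitions. *ICML*, 2023.

A. Kiselev, R. Shterenberg, and A. Zlatoš. Relaxation enhancement by time-periodic flows. *Indiana Univ. Math. J.*, 57, 2008.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

F. Ledrappier. Positivity of the exponent for stationary sequences of matrices. *Lecture Notes in Math.*, 1186, 1986.

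Y. Liu, Z. Huang, and J. Q. Shi. I act therefore I am: When is JEPA's action-conditioning enough to learn causal mechanisms? arXiv:2609.31161, 2026.

T. Miyato, M. Koyama, and K. Fukumizu. Unsupervised learning of equivariant structure from sequences. *NeurIPS*, 2022.

C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *J. Stat. Phys.*, 26, 1981.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

V. Shende, A. Prasad, I. Markov, and J. Hayes. Synthesis of reversible logic circuits. *IEEE Trans. Computer-Aided Design*, 22, 2003.

B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.*, 28, 1978.

L. Viola and E. Knill. Random decoupling schemes for quantum dynamical control and error suppression. *Phys. Rev. Lett.*, 94, 2005.

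X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A GUIDE TO THE APPENDIX

Appendix B proves a deterministic estimate for products of noise operators. Appendix C makes its error small for any stationary behavior, and Appendix D identifies the average under exploration. Appendix E combines them to prove Theorems 2 and 3. Appendices F and G prove Theorems 4 and 5.

### A.1 STANDING NOTATION AND PROOF CONVENTIONS

Index actions backward from the end of the window, so that $W=(\omega_{L-1},\dots,\omega_0)$. Time reversal preserves stationarity, ergodicity, weak mixing and (3). Let $(\sigma\omega)_j=\omega_{j+1}$, and put

$$V_j=U_{\omega_{j-1}}\cdots U_{\omega_0},\qquad H_j=V_j^*N_{\omega_j}V_j,\qquad Z=e^{-\kappa H_{L-1}}\cdots e^{-\kappa H_0},$$

with $V_0=I$. Induction gives

$$P_W=U_WZ,\qquad H_{i+j}(\omega)=V_i^*H_j(\sigma^i\omega)V_i. \tag{A.1}$$

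Write $H[u,v]$ for the form of $H$, and $H[u]=H[u,u]$. For a finite-rank projection $\Pi$, let $\operatorname{tr}_\Pi H$ be the sum of $H[e_i]$ over an orthonormal basis of its range. The truncation $H\wedge M$ and positive part $H_+$ use functional calculus. Operator norms are unmarked, and HS means Hilbert–Schmidt.

A closed nonnegative form defines an operator on the closure of its domain. We assign the value $\infty$ on the orthogonal complement, with $e^{-\infty}=0$. An increasing sequence of bounded nonnegative forms has a closed limit, and the resolvents converge strongly under this convention (Simon, 1978).

**Lemma 6 (Spectral stability).** *Let $K\succeq0$ be bounded and commute with a rank-$m$ projection $\Pi$. Suppose $K\succeq\alpha$ on its range and $K\preceq\alpha-\Delta$ on its kernel, where $0<\Delta\le\alpha$. If $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le m$, then*

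$$\operatorname{tr}KQ\le\operatorname{tr}K\Pi-\Delta(m-\operatorname{tr}\Pi Q).$$

*Two whitened $m$-vectors with cross-covariance $C$ have squared distance at most $2(m-\|C\|_F^2)$ after optimal orthogonal alignment.*

*Proof.* Put $x=m-\operatorname{tr}\Pi Q$. The range of $\Pi$ contributes at most $\operatorname{tr}K\Pi-\alpha x$, and its kernel contributes at most $(\alpha-\Delta)x$. For the second claim, the singular values $s_i$ of $C$ lie in $[0,1]$. The aligned squared distance is $2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)$. □

## B A DETERMINISTIC AVERAGING ESTIMATE

**The obstacle.** The $H_j$ are unbounded and need not share a dense domain. Also, the margin in Theorem 2 is only of order $\tau$, so the error must be small relative to $\tau$. We split the difference from the proposed limit into an oscillating bounded term and a nonnegative form. Cauchy–Schwarz then controls that form through its trace on finitely many features.

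Let $0\preceq A\preceq\Lambda$. Suppose $\Pi=\mathbf 1[A<\Lambda]$ has finite rank and $\operatorname{tr}_\Pi H_j<\infty$ for all $j$. Fix positive integers $M,k$. Divide $0,\dots,L-1$ into consecutive segments of length $k$, with a possibly shorter last segment.

For $t\in[j\kappa,(j+1)\kappa)$, set $H(t)=H_j$ and $G(t)=H_j\wedge M$. Let $\bar G(t)$ be the average of $G$ over the current segment. Define

$$\delta(t)=\|(A-\bar G(t))_+\|,\qquad D=(H-G)+(\bar G-A+\delta I)\succeq0,$$

$$\eta=\int_0^\tau\big(\delta(t)+\operatorname{tr}_\Pi D(t)\big)\,dt+\frac{\tau Mk}{\sqrt L}.$$

**Lemma 7 (Averaging).** *If $\tau\le T$, then for a constant $C$ depending only on $T$ and $\Lambda$:*

*(a) $Z^*Z\preceq e^{-2\tau A}+C\eta I$.*

*(b) If $A\phi=\lambda\phi$, $\lambda<\Lambda$ and $\|\phi\|=1$, then $|\langle Z\phi,\phi\rangle-e^{-\tau\lambda}|\le C(\sqrt{\tau\eta}+\eta)$.*

*(c) $\|Z-e^{-\tau A}\Pi\|\le e^{-\tau\Lambda}+C\eta^{1/4}$.*

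*Proof.* Fix a unit vector $f$. Let $u'=-H(t)u$ with $u(0)=f$, so that $u(\tau)=Zf$. The solution is continuous and is smooth inside each step. Its norm is nonincreasing, and

$$2\int_0^\tau H[u]\,dt=1-\|Zf\|^2. \tag{B.1}$$

**Step 1: the oscillating term.** Since $(1-x)^2\le1-x^2$ on $[0,1]$, the spectral theorem bounds the squared displacement of $u$ within a step by the decrease in $\|u\|^2$.

Let $t_*$ be the start of the segment containing $t$, and let $\ell$ be the decrease in $\|u\|^2$ over that segment. Cauchy–Schwarz gives $\|u(t)-u(t_*)\|^2\le k\ell$. The decreases sum to at most one, and each segment lasts at most $\kappa k$. Hence

$$\int_0^\tau\|u(t)-u(t_*)\|\,dt\le\sqrt{\tau\kappa k^2}=\frac{\tau k}{\sqrt L}.$$

Put $\Theta(t)=e^{-2(\tau-t)A}$. Let $v$ be any of $u$, $\Theta u$, or $e^{-(\tau-t)A}\phi$ with $\|\phi\|=1$. In each case $\|v\|\le1$ and

$$\|v(t)-v(t_*)\|\le\|u(t)-u(t_*)\|+2\Lambda\kappa k.$$

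Write $H-A=D+R$, where $R=G-\bar G-\delta I$. The operator $G-\bar G$ has norm at most $M$ and integral zero on each segment. Freezing $u$ and $v$ at $t_*$ therefore gives

$$\Big|\int_0^\tau R[u,v]\,dt\Big|\le(2+2\Lambda T)\frac{\tau Mk}{\sqrt L}+\int_0^\tau\delta\,dt\le C\eta. \tag{B.2}$$

**Step 2: the upper bound.** Write $\Theta=cI+\Theta_0$, where $c=e^{-2(\tau-t)\Lambda}$. Then $\Theta_0$ has norm at most one and range inside that of $\Pi$. Positivity of $D$ gives

$$-2D[u,\Theta u]=-2cD[u]-2D[u,\Theta_0u]\le\frac{D[\Theta_0u]}{2c}\le\tfrac12e^{2T\Lambda}\operatorname{tr}_\Pi D.$$

Now integrate $\frac{d}{dt}\langle u,\Theta u\rangle=-2(D+R)[u,\Theta u]$ and use (B.2). This proves (a).

**Step 3: the low modes.** Take a unit vector $\phi$ in the range of $\Pi$, and set $v=e^{-(\tau-t)A}\phi$. Then $\frac d{dt}\langle u,v\rangle=-(D+R)[u,v]$. By (B.1), (B.2) and $A\succeq0$,

$$\int_0^\tau D[u]\,dt\le\tfrac12(1-\|Zf\|^2)+C\eta,\qquad\int_0^\tau D[v]\,dt\le\eta.$$

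Cauchy–Schwarz yields

$$|\langle Zf-e^{-\tau A}f,\phi\rangle|\le\sqrt{\eta(1-\|Zf\|^2)}+C\eta. \tag{B.3}$$

For (b), take $f=\phi$ and call the left side $x$. Then

$$1-\|Z\phi\|^2\le2(1-\langle Z\phi,\phi\rangle)\le2(\tau\Lambda+x).$$

Thus $x\le\sqrt{2\Lambda\tau\eta}+\sqrt{2\eta x}+C\eta$. Using $\sqrt{2\eta x}\le\eta+x/2$ proves (b).

**Step 4: the high modes.** Claim (c) is trivial if $\eta>1$. Otherwise, (B.3) gives $\|\Pi Z-e^{-\tau A}\Pi\|\le C\sqrt\eta$. Together with (a), this implies

$$\|(I-\Pi)Zf\|^2=\|Zf\|^2-\|\Pi Zf\|^2\le e^{-2\tau\Lambda}+C\sqrt\eta.$$

These two estimates prove (c). □

## C THE AVERAGED NOISE OF A STATIONARY BEHAVIOR

Compact resolvent makes $C_a^M=(M-N_a)_+$ finite rank. We can therefore average the truncated noise in a Hilbert space. On $L^2(\mu;\mathrm{HS})$, define the unitary operator

$$(\mathcal TC)(\omega)=U_{\omega_0}^*\,C(\sigma\omega)\,U_{\omega_0}.$$

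Applying $\mathcal T^j$ to $\omega\mapsto C^M_{\omega_0}$ gives $M-H_j\wedge M$. By the mean ergodic theorem, there are operators $\bar N_\omega^M$ such that

$$\bar G^{M,k}:=\frac1k\sum_{j<k}H_j\wedge M\quad\text{satisfies}\quad\mathbb E\|\bar G^{M,k}-\bar N_\omega^M\|_{\rm HS}^2\to0. \tag{C.1}$$

The field $M-\bar N_\omega^M$ is $\mathcal T$-invariant. Its HS norm is almost surely at most $\max_a\|C_a^M\|_{\rm HS}$.

**Lemma 8 (Averaged noise).** *As the integer $M$ grows, $\bar N_\omega^M$ increases almost surely to a closed form $\bar N_\omega$ satisfying*

$$\bar N_\omega=U_{\omega_0}^*\bar N_{\sigma\omega}U_{\omega_0}. \tag{C.2}$$

*For finite $\Lambda>0$, put $A=\bar N_\omega\wedge\Lambda$ and $\Pi=\mathbf 1[\bar N_\omega<\Lambda]$. Then:*

*(a) The rank of $\Pi$ is bounded by a deterministic constant $r$.*

*(b) $\mathbb E\operatorname{tr}_\Pi H_j=\mathbb E\operatorname{tr}_\Pi A<\infty$ for every $j$.*

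*(c) The quantity $\beta(M,k)=\mathbb E\|(A-\bar G^{M,k})_+\|$ satisfies $\lim_M\lim_k\beta(M,k)=0$.*

*Proof.* Monotonicity and (C.2) pass to the limits from the truncated averages. Strong resolvent convergence gives measurability.

For (a), fix $M\ge\Lambda+1$. Every unit vector $f$ in the range of $\Pi$ has $(M-\bar N_\omega^M)[f]\ge1$. The rank is thus at most $\max_a\|C_a^M\|_{\rm HS}^2$.

For (b), (A.1) and (C.2) show that $\operatorname{tr}_\Pi(H_j\wedge M)$ is stationary in $j$. By (C.1), its mean equals $\mathbb E\operatorname{tr}_\Pi\bar N_\omega^M$. Let $M\to\infty$ and use monotone convergence.

For (c), it suffices by (C.1) and bounded convergence to show that $\|(A-\bar N_\omega^M)_+\|\to0$ almost surely. Suppose this fails at $\omega$. Then there are $c>0$ and unit vectors $f_M$ with $(\bar N_\omega^M-A)[f_M]\le-c$ along a subsequence. Pass to a weak limit $f$.

For fixed $M_0\ge\Lambda$, the operator $\bar N_\omega^{M_0}-A$ is $(M_0-\Lambda)I$ plus a compact operator. Its form is therefore weakly sequentially lower semicontinuous. Monotonicity gives $(\bar N_\omega^{M_0}-A)[f]\le-c$. Letting $M_0\to\infty$ contradicts $\bar N_\omega\succeq A$. □

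**Lemma 9 (Small relative error).** *Fix $\Lambda,\xi>0$, and use the operator $A$ of Lemma 8 in Lemma 7. There are $M,k,L_0$ such that $\mathbb E\eta\le\xi\tau$ for all $L\ge L_0$ and $\kappa>0$.*

*Suppose also that all $p_a>0$ and that $\bar N_\omega$ is deterministic and commutes with every $U_a$. Then the bound holds, with the same $A$, for every stationary behavior whose length-$k$ word law is sufficiently close to that of $\mu$.*

*Proof.* Lemma 8(b) verifies the domain assumption of Lemma 7 almost surely. Since $G-\bar G$ integrates to zero, it also gives

$$\mathbb E\int_0^\tau\operatorname{tr}_\Pi D\,dt\le r\,\mathbb E\int_0^\tau\delta\,dt.$$

By (A.1) and (C.2), $\delta$ has mean $\beta(M,k)$ on each complete segment. It is at most $\Lambda$ on the last segment. Hence

$$\frac{\mathbb E\eta}{\tau}\le(1+r)\Big(\beta(M,k)+\frac{\Lambda k}{L}\Big)+\frac{Mk}{\sqrt L}. \tag{C.3}$$

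Choose $M$, then $k$, then $L_0$ to make this at most $\xi/2$.

Under the additional assumptions, $\delta$ on a complete segment is a fixed bounded function of its $k$ actions. Also, $\operatorname{tr}_\Pi H_j=\operatorname{tr}_\Pi N_{\omega_j}$, which is finite for every action by Lemma 8(b). A behavior with frequencies $p'$ therefore obeys (C.3) with its own value of $\beta$ and the extra term $\sum_a(p_a'-p_a)\operatorname{tr}_\Pi N_a$. Both depend continuously on its length-$k$ word law. □

## D EXPLORATION MAKES THE AVERAGE COMMUTE WITH EVERY ACTION

Equation (C.2) only says that the average moves with the realized actions. We must show that it is unchanged by every action. The key observation is that it can be computed from either side of the action sequence.

**Lemma 10 (Rigidity).** *If $\mu$ is exploratory, every $\mathcal T$-invariant $C\in L^2(\mu;\mathrm{HS})$ is almost surely constant and commutes with every $U_a$.*

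*Proof.* **Step 1: either side determines $C$.** Approximate $C$ by a field $C'$ depending only on coordinates in $[-k,k]$. For $n>k$, the field $\mathcal T^nC'$ depends only on nonnegative coordinates, while $\mathcal T^{-n}C'$ depends only on negative ones. Unitarity gives

$$\|C-\mathcal T^{\pm n}C'\|=\|C-C'\|.$$

Thus $C$ has a version depending only on $\omega_{\ge0}$ and a version depending only on $\omega_{<0}$.

**Step 2: change the middle action.** In the identity

$$C(\omega)=U_{\omega_0}^*C(\sigma\omega)U_{\omega_0},$$

regard $C(\omega)$ as a function of $\omega_{<0}$ and $C(\sigma\omega)$ as a function of $\omega_{>0}$. Condition on all coordinates other than $\omega_0$. By (3), every value of $\omega_0$ retains positive probability. Therefore, almost surely,

$$C(\omega)=U_a^*C(\sigma\omega)U_a\quad\text{for every }a. \tag{D.1}$$

**Step 3: remove the randomness.** If some $U_a=I$, ergodicity makes $C$ constant. Otherwise, use weak mixing. By (D.1), the function $\|C(\omega)-C(\omega')\|_{\rm HS}$ is invariant under $\sigma\times\sigma$, so it is constant for $\mu\otimes\mu$. Two independent copies in a separable space are arbitrarily close with positive probability. This constant must therefore be zero. In both cases $C$ is constant, and (D.1) gives commutation. □

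*Proof of Proposition 1 and Theorem 3(1).* Let $\mu$ be any exploratory behavior with frequencies $p$. Independent actions provide one for every positive $p$.

By Lemma 10, each $\bar N_\omega^M$ is a fixed operator $\bar N^M$ commuting with all actions. The same holds for the limit $\bar N$. By Lemma 8(a), it has finitely many eigenvalues below any level, counted with multiplicity. Its eigenspaces for finite eigenvalues are invariant. Lemma 8(b) and $p_a>0$ make every $\mathcal E_a$ finite on them, so they are equivariant.

Conversely, let $f$ belong to an equivariant space $\mathcal S$. The form $\bar N^M$ on $\mathcal S$ is $G_{\mathcal S}$-invariant, and $V_j|_{\mathcal S}\in G_{\mathcal S}$. By (C.1) and Haar invariance,

$$\bar N^M[f]=\lim_k\mathbb E\int_{G_{\mathcal S}}\bar G^{M,k}[gf]\,dg=\sum_ap_a\int_{G_{\mathcal S}}(N_a\wedge M)[gf]\,dg.$$

Letting $M\to\infty$ gives $\bar N[f]=\bar{\mathcal E}_p(f)<\infty$.

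The union of the equivariant spaces is a vector space. It lies in the form domain of $\bar N$ and contains all its eigenvectors of finite eigenvalue, so it is a form core. Thus $\bar N$ is the closure of (1) and depends only on $p$. □

## E PROOF OF SELECTION AND OF THE GENERAL LIMIT

### E.1 PROOF OF THEOREM 2

Take $A=\bar N_p\wedge\Lambda$. Then $\Pi$ projects onto the span of $z_1,\dots,z_m$. Put $s=\sum_{i\le m}e^{-2\tau\lambda_i}$, and apply Lemma 9 with $\xi\in(0,1)$.

By (A.1), $F(h)=\sum_i\mathbb E\|Zh_i\|^2$. Lemmas 7(a) and 6 give

$$J(h)\le F(h)\le s-\tfrac12\Delta\,d(h,z)^2+Cm\xi\tau.$$

Since $\Pi$ commutes with $U_W$, Lemma 7(b) gives

$$J(z)\ge S^{\rm lin}(z)=\sum_i\mathbb E\|\Pi Zz_i\|^2\ge\sum_i\mathbb E\langle Zz_i,z_i\rangle^2\ge s-Cm\sqrt\xi\,\tau.$$

Finally, $\Delta\ge2\tau(\Lambda-\lambda_m)e^{-2T\Lambda}$. We can therefore choose $\xi$, independently of $\tau$, so that the two errors total at most $\varepsilon\Delta/2$. Subtraction proves the inequality. The second part of Lemma 9 gives the claim for nearby behaviors. □

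### E.2 PROOF OF THEOREM 3

**The limit.** Lemmas 7(c) and 9 give, for all large $L$,

$$\mathbb E\|Z-e^{-\tau\bar N_\omega}\|\le2e^{-\tau\Lambda}+C(\xi\tau)^{1/4}. \tag{E.1}$$

Choose $\Lambda$ large and then $\xi$ small. Equation (A.1) proves the first convergence. The second follows because both operators are contractions. Part 1 was proved in Appendix D.

**Part 2.** Let $\Pi_\lambda$ project onto an eigenspace of $\bar N_p$ with finite eigenvalue $\lambda$ and dimension $n$. Its invariance, (C.1) and monotone convergence give

$$\mathbb E\operatorname{tr}_{\Pi_\lambda}\bar N_\omega=\sum_ap_a\operatorname{tr}_{\Pi_\lambda}N_a=n\lambda.$$

The last equality is the trace of (1). Hence the probability measure $n^{-1}\mathbb E\operatorname{tr}(\Pi_\lambda\mathbf 1[\bar N_\omega\in\cdot\,])$ on $[0,\infty]$ has mean $\lambda$. Jensen's inequality gives

$$\operatorname{tr}(\Pi_\lambda K_\mu)\ge ne^{-2\tau\lambda}. \tag{E.2}$$

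Equality holds only if $\bar N_\omega=\lambda$ on this eigenspace almost surely. Summing (E.2) proves part 2.

**Part 3, sufficiency.** Suppose $K_\mu=e^{-2\tau\bar N_p}$. Equality in (E.2) gives $\bar N_\omega=\bar N_p$ on $\mathcal H_{\rm eq}$. On its complement, $K_\mu=0$ forces $e^{-\tau\bar N_\omega}=0$ almost surely, by positivity and separability. Thus $\bar N_\omega=\bar N_p$.

The second part of Lemma 9 now gives (E.1), with limit $\bar N_p$, throughout a neighborhood of $\mu$. Letting $L\to\infty$ bounds $\|K_{\mu'}-K_\mu\|$ there by twice the right side of (E.1). That bound can be made arbitrarily small.

**Part 3, necessity.** Let $\mu_{[k]}$ be the length-$k$ word law of $\mu$. The law

$$(1-1/k)\,\mu_{[k]}+(1/k)\,p^{\otimes k}$$

is strictly positive, and its initial and final length-$(k-1)$ marginals agree. It extends to a stationary Markov behavior of order $k-1$ with positive transitions. These behaviors are exploratory, have frequencies $p$, and converge to $\mu$. Each has limiting operator $e^{-2\tau\bar N_p}$, so continuity forces the same value at $\mu$. □

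## F PROOF THAT BEHAVIOR CAN SELECT ANY REPRESENTATION

The controller will spend almost all its time in one frame. Rare visits to other frames will create an averaged noise whose slowest features approximate the target.

**Step 1: the world.** Let $\mathcal X=\{0,1\}^{\mathbb Z}$ with independent uniform bits. Under every action, noise resamples bit $i$ at rate $c_i=1+|i|$. Its form is

$$\mathcal E(f)=\tfrac14\sum_ic_i\|f-f\circ\operatorname{flip}_i\|^2.$$

Its eigenvalues are sums of the $c_i$ over finite sets, so it has compact resolvent.

The actions are the two shifts and all permutations of the eight configurations of bits $0,1,2$. This set contains the identity and is closed under inversion. The shift is mixing, so $\mathcal H_{\rm eq}=\{0\}$.

Let $\Gamma$ be the generated group. It contains all adjacent bit swaps and hence all reversible three-bit gates. The NOT, controlled-NOT and Toffoli gates generate every even permutation of $\{0,1\}^n$ (Shende et al., 2003). Any permutation becomes even after adding an untouched bit. Therefore $\Gamma$ contains every permutation of the configurations of finitely many bits.

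**Step 2: a controller with prescribed frames.** Let $\nu$ be a strictly positive probability law on $\Gamma$ with bounded ratios between neighbors. At frame $g$, propose a uniform action $a$. With probability $\min\{1,\nu(\Phi_ag)/\nu(g)\}$, play it and move to $\Phi_ag$. Otherwise play the identity.

This Metropolis chain is irreducible and aperiodic with stationary law $\nu$. Its stationary action process is mixing and has property 1 of Theorem 4.

If $g_j$ is the frame after action $\omega_j$, then $V_jf=f\circ g_0g_j^{-1}$. Apply the ergodic theorem for the frames to each truncation in (C.1), and then let $M\to\infty$. With $U_gf=f\circ g$, this gives

$$\bar N_\omega=U_{g_0}^*N_\nu U_{g_0},\qquad N_\nu[f]=\sum_g\nu(g)\,\mathcal E(f\circ g^{-1}).$$

In particular,

$$\|K_\mu-e^{-2\tau N_\nu}\|\le1-\nu(\mathrm{id}). \tag{F.1}$$

**Step 3: a noise that favors the target.** By approximation and rewhitening, assume $y$ depends on finitely many bits. Let $m$ be its width and $\Pi_y$ the projection onto its coordinate span. Choose $\alpha\in(0,1)$ with $\alpha\sup\|y\|^2\le1$. Let $C_0$ be one plus the largest value of $\mathcal E$ on unit vectors in that span.

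Fix $b\ge2C_0/\alpha$. Let $\mathcal I$ be a finite set containing the bits used by $y$ and every $i$ with $c_i<2b$. For centered $f$ depending only on $\mathcal I$,

$$\begin{aligned}\|f\|^2-\alpha\|\Pi_yf\|^2&=\tfrac12\iint\big(1+\alpha\,y(x)^\top y(x')\big)\big(f(x)-f(x')\big)^2\,d\pi\,d\pi\\&=\sum_\psi q_\psi\|f-f\circ\psi\|^2.\end{aligned} \tag{F.2}$$

Here $\psi$ ranges over transpositions of $\{0,1\}^{\mathcal I}$. The weights $q_\psi$ are nonnegative because the kernel is nonnegative.

**Step 4: realize this noise.** For a large positive integer $n\notin\mathcal I$, let $g_\psi\in\Gamma$ apply $\psi$ exactly when bit $n$ equals one. Let $\nu_1(g)\propto(2|\mathcal A|)^{-|g|}$, where $|g|$ is word length. Define

$$\nu=\theta_n\delta_{\rm id}+\sum_\psi\frac{4bq_\psi}{c_n}\delta_{g_\psi}+\frac1n\nu_1,$$

where $\theta_n=1-O(1/n)\ge1/2$ normalizes the mass. Neighbor ratios are bounded, since $\nu=\nu_1/n$ outside a finite set.

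Write $f_{\mathcal I}$ for the conditional expectation of $f$ given the bits in $\mathcal I$. Conjugating $\operatorname{flip}_n$ by the involution $g_\psi$ gives $\psi\circ\operatorname{flip}_n$. Conditional expectation is a contraction, so

$$\mathcal E(f\circ g_\psi)\ge\frac{c_n}4\|f_{\mathcal I}-f_{\mathcal I}\circ\psi\|^2.$$

The identity frame contributes at least $b\|f-f_{\mathcal I}\|^2$. By (F.2),

$$N_\nu\succeq b(I-\alpha\Pi_y). \tag{F.3}$$

Now let $f$ be a unit vector in the span of $y$. Its energy has four contributions:

- The identity frame contributes at most $C_0-1$.
- Bit $n$ in the frames $g_\psi$ contributes exactly $b(1-\alpha)$, by (F.2).
- The other bits in those frames contribute $O(1/n)$.
- The term $\nu_1/n$ contributes $O(1/n)$. Indeed, $f\circ g^{-1}$ depends only on bits within $O(1+|g|)$ of the origin, so its energy is $O((1+|g|)^2)$, which is $\nu_1$-integrable.

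For large $n$, uniformly over these $f$,

$$N_\nu[f]\le b(1-\alpha)+C_0. \tag{F.4}$$

**Step 5: identify the optimum.** By (F.3), (F.4) and min–max, the first $m$ eigenvalues of $N_\nu$ are at most $b(1-\alpha)+C_0\le b-C_0$. All others are at least $b$. Each of the first $m$ unit eigenvectors satisfies $\|(I-\Pi_y)f\|^2\le C_0/(\alpha b)$, by (F.3). Lemma 6 puts their encoder within squared distance $2mC_0/(\alpha b)$ of $y$.

Choose $b$ to make this small. The corresponding gap of $e^{-2\tau N_\nu}$ is at least $e^{-2\tau(b-C_0)}-e^{-2\tau b}$, independently of $n$. By (F.1) and Theorem 3, choosing $n$ and then $L$ large makes $\mathbb EP_W^*P_W$ arbitrarily close to this operator. Lemma 6 now proves Theorem 4. □

## G PROOF OF THE BOUND AT EVERY NOISE LEVEL

Put $K_L=\mathbb EP_W^*P_W$. Removing the first action and conditioning on the last action give, respectively,

$$K_{L+1}\preceq K_L,\qquad K_{L+1}=\sum_ap_aP_a^*K_LP_a.$$

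Let $h'$ be any encoder of width $m$, with coordinate projection $\Pi'$. Put $x=s_L-\operatorname{tr}K_{L+1}\Pi'$. Apply Lemma 6 to $K_L$ twice.

First take $Q=\Pi'$. Since $K_{L+1}\preceq K_L$,

$$d(h_L,h')^2\le2x/\Delta_L.$$

Next take $Q=\sum_ap_aP_a\Pi'P_a^*$. The $P_a$ are contractions, so $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le m$. If $\Pi$ is the coordinate projection of $h_L$, then

$$\operatorname{tr}\Pi Q=\sum_ap_a\big\|\mathbb E[h'(X')h_L(X)^\top\mid a]\big\|_F^2.$$

Since $\operatorname{tr}K_LQ=s_L-x$, Lemma 6 gives

$$\sum_ap_a\min_{R\in O(m)}\mathbb E\big[\|h'(X')-Rh_L(X)\|^2\mid a\big]\le2x/\Delta_L.$$

Under every action, $X'\sim\pi$. The triangle inequality through $h'(X')$ therefore yields $\operatorname{err}(h_L)\le8x/\Delta_L$. Taking the infimum over $h'$ replaces $x$ by $s_L-s_{L+1}$. Finally, $s_L$ is nonincreasing and lies in $[0,m]$, so summing over $L$ proves Theorem 5. □
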